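# Error Amplification in Spectral Ensemble Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral Ensemble Clustering (SEC) fuses basic partitions by minimizing the normalized cut of their co-association matrix. It is expected to work well when most basic partitions cluster most instances correctly. We determine how wrong its optimal consensus can be in this situation. For $K$ classes of equal size, and basic partitions with at most $K$ clusters and error at most $\epsilon$, the worst-case error of SEC is $K\epsilon^2/(1+K\epsilon^2)+O(\epsilon)$. The consensus can therefore be almost entirely wrong while every basic partition is almost entirely right. We then suppose that each instance is misplaced by at most a fraction $c/K$ of the basic partitions, and derive the exact limit of the worst-case error as $K\to\infty$. It becomes positive at $c=1$ and changes form at $c=2+\sqrt5$. For arbitrary class sizes, the fraction of corrupted basic partitions needed to overturn the truth is of the order of the share of the smallest class. We finally show that normalizing each basic partition before summing removes the amplification, and gives a breakdown point of exactly $1/3$ over all class sizes.

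**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Theory

**Keywords:** Ensemble Clustering, Normalized Cut, Robustness, Breakdown Point

## 1. INTRODUCTION

Ensemble clustering combines several basic partitions of a data set into one consensus partition [15], in the hope that their mistakes cancel. A common route is to record in a co-association matrix how often two instances share a cluster [4]. Spectral Ensemble Clustering (SEC), due to Liu et al. [9], minimizes the normalized cut of this matrix. Building on [3], they solve the problem as a weighted K-means problem on sparse binary vectors.

Earlier work on whether a consensus can be trusted falls into two groups. The first concerns ensembles. Convergence to the true partition is known for voting and for mean partitions under independent noise [16, 7], and the spectral embedding of an ensemble converges to its population version [19]. The second concerns general graphs. It includes certificates of optimality and stability for the normalized cut [8, 12], and error bounds for eigenvector methods on well-clustered graphs [14, 10]. Degree normalization is also known to have side effects. The normalized cut is biased toward sparse subsets [11], and normalized spectral bisection can misclassify 24% of the vertices of a block model that the unnormalized method solves exactly [2].

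For SEC itself, Liu et al. bound the change of the K-means loss between nearby instances. They read this bound as evidence that instances clustered well by a majority of the basic partitions are protected [9, Theorem 3 and Remark 4]. However, the bound does not compare the consensus with the true classes. To our knowledge, it has not been asked how the error of SEC depends on the errors of its inputs, or how large the majority must be.

We answer both questions with matching upper and lower bounds. SEC can turn an input error $\epsilon$ into an error of about $K\epsilon^2/(1+K\epsilon^2)$, and the majority it needs is about $1-1/K$. We then treat unequal classes and show that a change in the order of normalization repairs the defect. The proofs use no outside results and are collected in the appendix.

## 2. SEC AND ITS ERROR

### 2.1 Objective Function and Error

Let $\pi_1,\dots,\pi_r$ be basic partitions of a set $\mathcal X$ of $n$ instances. Write $E_i$ for the average over $i$, and $G_i(x)$ for the cluster of $x$ in $\pi_i$. The co-association matrix and the degrees are
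$$S(x,y)=E_i\,\mathbf 1[y\in G_i(x)],\qquad d(x)=\sum_y S(x,y).$$
Both extend to sets by summation. A *consensus* is a partition $\sigma$ into $K\ge2$ nonempty clusters that maximizes
$$N(\sigma)=\sum_{V\in\sigma}\frac{S(V,V)}{d(V)}.\tag{1}$$
The normalized cut equals $K-N(\sigma)$. The weighted K-means iteration of [9] for this objective assigns $x$ to the cluster $V$ with the smallest score
$$\frac{S(V,V)}{d(V)^2}-\frac{2S(x,V)}{d(x)d(V)}.\tag{2}$$

Let $\pi^*=\{C_1,\dots,C_K\}$ be the true partition, whose parts we call *classes*. Given another partition, match its clusters to classes one-to-one so that as many instances as possible lie in the cluster matched to their class. The other instances are *misplaced*, and their fraction is the *error*, written $\mathrm{err}$. For each $\pi_i$ we fix one such matching and let $M_i$ be its set of misplaced instances.

### 2.2 A Small Example

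Take $K=100$ classes of ten instances each. For $i=1,2,3$, let $\pi_i$ move the $i$-th instance of each of the first 99 classes into $C_{100}$. Each basic partition has error 9.9%. No instance is misplaced twice, so majority voting is perfect.

Now start weighted K-means at the truth. A moved instance has degree $127/3$, while its unmoved classmates have degree 9. Its scores (2) for its own class and for $C_{100}$ are
$$\frac{82}{190^2}-\frac{38}{127\cdot190}>0,\qquad \frac{100}{1090^2}-\frac{20}{127\cdot1090}<0,$$
and its other scores are positive. One iteration therefore sends all 297 moved instances to $C_{100}$. The algorithm stops there, with three times the error of any input. Table 1 shows that SEC strongly prefers this outcome, unlike the two objectives of Section 5.

**Table 1: Objective Values in the Example**

| Partition | Error | SEC | No degree weights | Normalized first |
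|---|---|---|---|---|
| Truth | 0 | 42.8 | **821.8** | **89.3** |
| After one iteration | 29.7% | **77.9** | 733.0 | 77.5 |

The reason is that one visit to a large cluster gives an instance a large degree. It then adds much to the denominator of its class in (1) and little to the numerator. Each term of (1) is at most one, so it costs little to give up one cluster and collect all such instances in it.

## 3. AMPLIFICATION AND BREAKDOWN

In this section all classes have the same size.

### 3.1 Accurate Basic Partitions

Let $\mathcal E(K,\epsilon)$ be the supremum of the error of a consensus, over all $n$, $r$ and all ensembles whose basic partitions have at most $K$ clusters and error at most $\epsilon$.

**THEOREM 1.** *For all $K\ge2$ and $0<\epsilon<1$,*
$$\frac{K\epsilon^2}{1+K\epsilon^2}-6\epsilon\ \le\ \mathcal E(K,\epsilon)\ \le\ \frac{K\epsilon^2}{1+K\epsilon^2}+50\epsilon .$$

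**REMARK 1.** *The critical input error is $K^{-1/2}$. At $\epsilon=K^{-1/2}$, the basic partitions become perfect as $K\to\infty$, yet SEC can misplace half of the data. At $\epsilon=K^{-1/3}$ it can misplace almost all of it.*

**REMARK 2.** *In the ensembles that give the lower bound, every consensus is bad, although each instance is placed correctly by more than three quarters of the basic partitions. Drawing basic partitions independently from such an ensemble does not help, since (1) converges almost surely as $r\to\infty$. Thus independent and competent voters do not suffice for a jury theorem for SEC.*

**REMARK 3.** *Some limit on the number of clusters is needed. Suppose that every basic partition splits the same $K-1$ singletons off the classes. These singletons and their complement form a consensus. Its error tends to $1-1/K$ as $n\to\infty$, while $\epsilon\to0$.*

The failure does not require a large ensemble.

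**COROLLARY 1.** *Fix $r\ge3$ and $0<\alpha<1$. For all large $K$ there are $r$ basic partitions with $K$ clusters, no two of which misplace the same instance, such that every consensus has error at least $1-\alpha$.*

### 3.2 Correct Majorities

Let $\mathcal M(K,\eta)$ be the supremum of the error of a consensus, over all ensembles in which each instance is misplaced by at most a fraction $\eta$ of the basic partitions. Here the basic partitions may have any number of clusters.

**THEOREM 2.** *For every $c>0$, $\lim_{K\to\infty}\mathcal M(K,c/K)=e(c)$, where*
$$e(c)=\begin{cases}0,& c\le1,\\[2pt] (c-1)^2/(4c),& 1\le c\le 2+\sqrt5,\\[2pt] \big(1+\sqrt{1-4/c}\,\big)/2,& c\ge2+\sqrt5.\end{cases}$$
*The limit is the same if at least a fraction $1-c/K$ of the basic partitions must equal $\pi^*$ and the others must be identical.*

**REMARK 4.** *The function $e$ is a maximum-bias curve in the sense of robust statistics [5]. For large $K$, dissenting fractions of $2/K$, $3/K$ and $4/K$ can make SEC misplace about $1/8$, $1/3$ and $9/16$ of the data. No fixed majority short of unanimity protects SEC for all $K$. This does not contradict Theorem 3 of [9], but it shows that the majority interpretation of that theorem fails.*

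## 4. UNEQUAL CLASSES

We now allow arbitrary class sizes, the smallest being $n_{\min}\ge2$, and ask for exact recovery.

**THEOREM 3.** *Let a fraction $1-\eta>0$ of the basic partitions equal $\pi^*$.*

*(i) If $\eta\le n_{\min}/(5n)$, then $\pi^*$ is the only consensus, whatever the other basic partitions are.*

*(ii) If $\eta\ge4n_{\min}/n$, the others can be chosen, with two clusters each, so that $\pi^*$ is not a consensus.*

**REMARK 5.** *Part (i) is a certificate of the kind proved by Ling and Strohmer [8], and we claim no improvement on theirs. Part (ii) shows that its order is right for every choice of class sizes.*

## 5. NORMALIZING BEFORE SUMMING

SEC sums the basic partitions and then normalizes. The opposite order replaces $S$ in (1) by
$$\hat S(x,y)=E_i\,\frac{\mathbf 1[y\in G_i(x)]}{\#G_i(x)}.$$
All degrees now equal one. The problem becomes ordinary K-means on the binary matrix of [9], with each column divided by the square root of its sum, so an iteration costs the same as in SEC. This normalization is not new. It underlies the chi-squared comparison of partitions [6, 1] and is used for ensembles in [19]. A second option is to drop the degrees and maximize $\sum_V S(V,V)/\#V$, which is consensus clustering with the category utility [13, 18].

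**THEOREM 4.** *(i) For arbitrary class sizes, if more than $2/3$ of the basic partitions equal $\pi^*$, then $\pi^*$ is the only maximizer for $\hat S$. The constant $2/3$ cannot be lowered, even for $K=2$.*

*(ii) In the setting of Theorem 1, every maximizer for $\hat S$ has error at most $16\epsilon$, and every maximizer of the category utility has error at most $8\epsilon$.*

**REMARK 6.** *Neither bound depends on $K$. The amplification in Theorem 1 is thus caused by the degree weights, which are what distinguishes SEC from the category utility.*

## 6. CONCLUSIONS

We determined the worst-case error of SEC for equal classes, both for accurate basic partitions and for correct majorities. We also found the order of its breakdown point for arbitrary classes, and showed that normalizing first removes the dependence on $K$. The theorems concern global maximizers of the discrete objective on worst-case ensembles. They make no claim about its eigenvector relaxation or about typical data. The exact error curves for unequal classes remain open.

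## APPENDIX

Whenever the classes are assumed equal, we give each instance mass $K/n$, so that each class has mass one. We write $|A|$ for mass and $f(A)=\int_Af=\frac Kn\sum_{x\in A}f(x)$. Accordingly $d(x)=E_i|G_i(x)|$ and $S(V,V)=\int_V\int_VS$. This leaves (1) unchanged. Put $\bar\epsilon=E_i|M_i|/K$. For every cluster $G\in\pi_i$, the set $G\setminus M_i$ lies in one class, so $|G\setminus M_i|\le1$.

## A. PROOF OF THEOREM 1

### A.1 The Upper Bound

We first show that the errors of the inputs matter mainly through the degrees. For a weight function $\omega\ge1$, define
$$\Phi_\omega(\sigma)=\sum_{V\in\sigma}\frac{\sum_j|V\cap C_j|^2}{\omega(V)}.$$

**LEMMA 1.** *Let $\omega_0=\max(d,1)$ and $\xi=\int(1/d-1)_+$. For every partition $\sigma$,*
$$-2\bar\epsilon K\le N(\sigma)-\Phi_{\omega_0}(\sigma)\le2\bar\epsilon K+\xi .$$

*Proof.* The partitions $\pi_i$ and $\pi^*$ agree on all pairs outside $M_i$. Hence
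$$\Big|S(V,V)-\sum_j|V\cap C_j|^2\Big|\le2|V|\,E_i|V\cap M_i|.\tag{3}$$
Dividing by $\omega_0(V)\ge|V|$ and summing over $V$ gives at most $2\bar\epsilon K$.

It remains to change the denominators. Let $s=(1-d)_+$, with mean $\bar s$ on $V$. Then $\omega_0(V)-d(V)=\bar s|V|$ and $d(V)\ge(1-\bar s)|V|$. By $S(V,V)\le|V|^2$ and Jensen's inequality,
$$0\le\frac{S(V,V)}{d(V)}-\frac{S(V,V)}{\omega_0(V)}\le\frac{|V|\bar s}{1-\bar s}\le\int_V\frac s{1-s}.$$
The right-hand sides sum to $\xi$. ■

**Pieces and groups.** Fix $\omega\ge1$ and a $K$-partition $\sigma$ that maximizes $\Phi_\omega$ up to an additive $\Delta$. A *piece* is a nonempty subset $U$ of a class. Its *value* is $v(U)=|U|^2/\omega(U)\le|U|$.

In each cluster $V$, select a piece $V\cap C_j$ of largest value. The term of $V$ in $\Phi_\omega$ is a weighted average of the values of its pieces $V\cap C_j$. So the selected pieces have total value at least $\Phi_\omega(\sigma)$. Conversely, any $K$ disjoint pieces have total value at most $\max\Phi_\omega+1$, because $K-1$ of them and the remaining instances form a $K$-partition.

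Call a class *vacant* if it contains no selected piece. There are $K$ selected pieces, so the classes can be divided into *groups*, each consisting of one class with $m\ge1$ selected pieces and $m-1$ vacant classes. For a group, let

- $u$ be the mass of its largest selected piece;
- $b$ be the total $\omega$-weight of its classes;
- $\delta\ge0$ be the largest gain in value from replacing its selected pieces by $m$ disjoint pieces of its classes.

These replacements can be made in all groups at once. Also, each non-vacant class can be matched to the cluster of its largest selected piece. Summing over groups, we get
$$\sum\delta\le\Delta+1,\qquad \sum u\le K(1-\mathrm{err}(\sigma)).\tag{4}$$

We will also use a cruder fact about any $K$-partition $\sigma$:
$$\sum_{V\in\sigma}\max_j|V\cap C_j|\ge K(1-t)\quad\Longrightarrow\quad\mathrm{err}(\sigma)\le2t.\tag{5}$$
Indeed, take a largest piece from each cluster. At most $tK$ classes contain none of these pieces. Keeping one piece in each other class discards at most $tK$ pieces, each of mass at most one.

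**Exchanges in a group.** Suppose $m\ge2$. Let $\lambda$ be the average of $1/\omega(C)$ over the vacant classes $C$ of the group, and put $\lambda'=\lambda-\delta$. Order the selected pieces $U_1,\dots,U_m$ so that $y_l=|U_l|/\omega(U_l)$ is nonincreasing. Put $u_l=|U_l|$, $t_l=uy_l$ and $t_{m+1}=0$. Then $v(U_l)\le t_l\le u$.

For $l<m$, let operation $l$ merge $U_l$ and $U_{l+1}$. As in Ward's formula [17], it loses the value
$$L_l=\frac{(y_l-y_{l+1})^2}{y_l/u_l+y_{l+1}/u_{l+1}}.$$
Let operation $m$ delete $U_m$, losing $L_m=v(U_m)$. In all cases $L_l\le v(U_l)$ and
$$L_l\le\frac{(t_l-t_{l+1})^2}{t_l+t_{l+1}}\le t_l-t_{l+1}.\tag{6}$$
A set $I$ of pairwise nonconsecutive operations reduces the number of pieces by $\#I\le m-1$. We can then add the $\#I$ most valuable vacant classes as pieces. Therefore
$$\sum_{l\in I}L_l\ge\lambda\,\#I-\delta.\tag{7}$$
In particular $L_l\ge\lambda'$ for every $l$, which implies
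$$t_{m+1-k}\ge\lambda'\,k(k+1)/2\qquad(1\le k\le m).\tag{8}$$
To see this, assume $\lambda'>0$. The case $k=1$ is (6). For $k\ge2$, by (6) and induction, $s=t_{m+1-k}-t_{m+2-k}\ge0$ satisfies $s^2\ge\lambda's+k(k-1)\lambda'^2$. Hence $s\ge k\lambda'$.

**LEMMA 2.** *Every group satisfies $u+8\delta\ge m^2/b$.*

*Proof.* If $m=1$, comparison with the whole class gives $u\ge1/b-\delta$.

Let $m=2$, and let $\nu$ be the value of the whole non-vacant class. Then $4/b=4\lambda\nu/(\lambda+\nu)$, which is at most $4\delta$ if $\lambda'\le0$. Assume $\lambda'>0$, and put $s=t_1+t_2$ and $x=\sqrt{\lambda'/s}$. Comparison with the two whole classes gives $s\ge\lambda'+\nu$. By (6) and (7), $t_1-t_2\ge sx$ and $t_2\ge sx^2$. So $x+2x^2\le1$, that is, $x\le1/2$. In this range $8x^2(1-x)\le1$, and therefore
$$u\ge t_1\ge\frac{s(1+x)}2\ge4sx^2(1-x^2)=4\lambda'\Big(1-\frac{\lambda'}s\Big)\ge\frac{4\lambda'\nu}{\lambda'+\nu}\ge\frac4b-4\delta .$$

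Let $m\ge3$. Apply (7) separately to the odd and the even indices $l\le m-3$. With (6), this gives $t_1-t_{m-2}\ge(m-3)\lambda-2\delta$. By (8), $t_{m-2}\ge6\lambda'$. Hence $u+8\delta\ge(m+3)\lambda$. The vacant classes alone give $b\ge(m-1)/\lambda$, so $m^2/b\le(m+2)\lambda$. ■

*Proof of the upper bound.* Put $\gamma=K\epsilon^2$. Since $\pi_i$ has at most $K$ clusters, Jensen's inequality gives
$$\xi\le E_i\sum_{G\in\pi_i}(1-|G|)_+\le E_i\sum_{G\in\pi_i}(1-|G\setminus M_i|)\le\epsilon K .$$
By Lemma 1, a consensus $\sigma$ maximizes $\Phi_{\omega_0}$ up to $\Delta=5\epsilon K$.

Next, $\omega_0(x)-1$ is at most the part of $d(x)$ that comes from other classes. If $\pi_i$ joins two instances of different classes, at least one is in $M_i$. Among the ordered pairs joined by $\pi_i$, those with both ends in $M_i$ have mass at most $|M_i|^2$, and those with exactly one end have mass at most $2|M_i|$. Thus $\omega_0(\mathcal X)\le K(1+\gamma+2\epsilon)$.

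By (4), Lemma 2 and the Cauchy–Schwarz inequality,
$$K(1-\mathrm{err}(\sigma))\ge\frac{K^2}{\omega_0(\mathcal X)}-8(5\epsilon K+1).$$
So $\mathrm{err}(\sigma)\le\gamma/(1+\gamma)+42\epsilon+8/K$, which suffices when $\epsilon\ge1/K$.

If $\epsilon<1/K$, then $\gamma<\epsilon$ and
$$\sum_V\max_j|V\cap C_j|\ge\Phi_{\omega_0}(\sigma)\ge\Phi_{\omega_0}(\pi^*)-5\epsilon K\ge\frac{K^2}{\omega_0(\mathcal X)}-5\epsilon K\ge K(1-8\epsilon).$$
Now (5) gives $\mathrm{err}(\sigma)\le16\epsilon$. ■

### A.2 The Lower Bound and Corollary 1

All constructions here and in Appendix B have the following form. Each class $C_j$ with $j<K$ is split into a nonempty set $A_j$ and a set $W_j$, with $w=\max_j|W_j|>0$. The partition $\pi_i$ arises from $\pi^*$ by moving a set $M_i$ into the last class, which becomes $Z_i=C_K\cup M_i$. No $\pi_i$ splits an $A_j$, and $d$ is constant on each $A_j$ and each $W_j$. The obvious matching is optimal, so $M_i$ is indeed the misplaced set.

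Define
$$g(V)=\frac{\sum_{j<K}|V\cap C_j|^2}{d(V\setminus C_K)},\qquad \beta=\max_\sigma\sum_{V\in\sigma}\frac{E_i|V\cap Z_i|^2}{d(V)},$$
where $g(V)=0$ for $V\subseteq C_K$ and $\sigma$ ranges over $K$-partitions. Then $N(\sigma)\le\sum_Vg(V)+\beta$.

Moreover, $\beta$ is at most the number of distinct sets $Z_i$. Indeed, if $Z$ occurs with frequency $p$, then $d\ge p|Z|$ on $Z$, so $p|V\cap Z|^2/d(V)\le|V\cap Z|/|Z|$.

**LEMMA 3.** *Suppose that $\kappa>0$ and that, for all $j,l<K$ with $W_l\ne\emptyset$,*
$$g(W_l)\le g(A_j)-2\kappa,\qquad g(A_j\cup W_l)\le g(A_j)-\kappa.\tag{9}$$
*Then every consensus $\sigma$ satisfies $K(1-\mathrm{err}(\sigma))\le\sum_j|A_j|+1+w(\beta+1)/\kappa$.*

*Proof.* Put $\rho=\min_jg(A_j)-\kappa$. We claim that for every set $V$ and every nonempty $W_l$,
$$g(V)\le\rho+\sum_j\big(g(A_j)-\rho\big)\frac{|V\cap A_j|}{|A_j|}-\kappa\frac{|V\cap W_l|}{|W_l|}.\tag{10}$$
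As a function of the masses $|V\cap A_j|$ and $|V\cap W_j|$, the left side is convex, being a sum of squares of linear forms over a linear form. The right side is affine. So we may assume that $V$ is a union of whole sets $A_j$ and $W_j$. Note that $g$ of a union of sets that meet no common class is a weighted average of their values of $g$.

- If $V$ contains no $A_j$, then $g(V)\le\rho-\kappa$ by (9).
- If $V$ contains exactly one $A_j$, then either $V=A_j$ and (10) is an equality, or $g(V)\le g(A_j)-\kappa$ by (9).
- If $V$ contains several $A_j$, then $g(V)$ is at most the largest of their values $g(A_j)$. Each further $A_j$ adds at least $\kappa$ to the right side.

This proves (10). Sum it over $V\in\sigma$, taking for $C_l$ the class optimally matched to $V$. Drop the last term if $l=K$ or $W_l=\emptyset$. If $Y$ is the correctly placed mass in $\bigcup_lW_l$, we obtain
$$N(\sigma)\le\sum_jg(A_j)+\rho+\beta-\kappa Y/w.$$
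No $A_j$ is ever split, so $g(A_j)=S(A_j,A_j)/d(A_j)$, and in particular $\rho\le1$. The partition into $A_1,\dots,A_{K-1}$ and the rest shows that $N(\sigma)\ge\sum_jg(A_j)$. Hence $Y\le w(\beta+1)/\kappa$. The mass outside $\bigcup_lW_l$ is $\sum_j|A_j|+1$. ■

*Proof of the lower bound.* By monotonicity of $\mathcal E$ and continuity of the bound, we may take $\epsilon$ rational. We may also assume $\gamma/(1+\gamma)>6\epsilon$, which implies $1/K<\epsilon$. Put $u_0=1/(1+\gamma)$, and let
$$|A_j|=u=u_0+2\epsilon,\qquad |W_j|=w=1-u>4\epsilon.$$
Let $M_i$ run once through all subsets of $W=\bigcup_jW_j$ of mass $\epsilon(K-1)$. Choose $n\ge K^2$ so that all these masses can be realized. Each instance of $W$ is moved with frequency $\epsilon/w<1/4$.

On $A_j$ the degree is $d_0=1-\epsilon$. Let $x\in W_j$. Given that $x$ is not moved, $M_i$ is uniform in $W\setminus\{x\}$, of which $W_j\setminus\{x\}$ is at most a $1/(K-1)$ share. The cluster of $x$ then has average mass at least $d_0$. When $x$ is moved, its cluster has mass $d_0+\epsilon K$. So $d(x)\ge d_0+\gamma/w\ge d_0(1+\gamma/w)$. Using $w\le\gamma/(1+\gamma)$, we find
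$$g(A_j)=\frac u{d_0},\qquad g(A_j\cup W_l)\le\frac{u_0}{d_0},\qquad g(W_l)\le\frac{w^2}{\gamma d_0}\le\frac{u_0}{d_0}.\tag{11}$$
Thus (9) holds with $\kappa=\epsilon$.

To bound $\beta$, put $q(V)=E_i|V\cap Z_i|$. The variance of a hypergeometric count is at most its mean, so $E_i|V\cap Z_i|^2\le q(V)^2+(K/n)q(V)$. All $Z_i$ have mass $q(\mathcal X)\ge1$, so $d(V)\ge q(V)q(\mathcal X)$. Hence $\beta\le1+K^2/n\le2$. Since $w\le K\epsilon^2$, Lemma 3 gives
$$1-\mathrm{err}(\sigma)\le u+\frac1K+\frac{3w}{K\epsilon}\le u_0+6\epsilon .\qquad■$$

*Proof of Corollary 1.* Fix a rational $u\in(0,\alpha)$, and let $|A_j|=u$ and $w=1-u$. Cut each $W_j$ into $r$ equal blocks, and let $M_i$ be the union of the $i$-th blocks. With $\epsilon=w/r$ and $\gamma=K\epsilon^2$, the degree is $d_0=1-\epsilon$ on $A_j$ and $d_0+\gamma/w$ on $W_j$. For large $K$ we have $u_0=1/(1+\gamma)\le u/2$. Then (11) holds and gives (9) with $\kappa=u/4$. Since $\beta\le r$, Lemma 3 yields $1-\mathrm{err}(\sigma)\le u+o(1)$. ■

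## B. PROOF OF THEOREM 2

Throughout, $c$ is fixed, $\eta=c/K$ and $K\to\infty$. We use the formula
$$e(c)=\max_{0\le a\le1}\min\{a(c(1-a)-1),\ 1-a\}.\tag{12}$$
It is clear for $c\le1$. For $c>1$, the first entry peaks at $a=(c-1)/(2c)$ with value $(c-1)^2/(4c)$. It is at most the second entry exactly when $ca(1-a)\le1$, which at the peak means $c\le2+\sqrt5$. For larger $c$, the maximum is at the smaller root of $ca(1-a)=1$.

### B.1 The Lower Bound

Assume $c>1$. Take rationals $a\in(0,1)$ and $e'$ with $0<e'<\min\{a(z-1),1-a\}$, where $z=c(1-a)$. Put $\theta=a+e'$, $u=a/\theta$ and $w=1-u$. Then $\theta<1$ and $uz>1$.

In $\lfloor\theta(K-1)\rfloor$ of the first $K-1$ classes, let $|A_j|=u$ and put $W_j$ into a set $M$. In the others, let $A_j=C_j$ and put the whole class into $M$. Let a fraction $(c-o(1))/K\le\eta$ of the basic partitions move $M$, and let the rest equal $\pi^*$.

Within the first $K-1$ classes, the degree tends to $1+z$ on $M$ and to $1$ outside $M$. So $g(W_l)\to w/(1+z)$ for nonempty $W_l$. For the sets $A_j$ there are two cases.

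- In a split class, $g(A_j)\to u$, and the limit of $g(A_j\cup W_l)$ is at most $1/(1+wz)<u$.
- In an unsplit class, $g(A_j)\to\frac1{1+z}$, and $g(A_j\cup W_l)\to\frac{1+w^2}{(1+w)(1+z)}<\frac1{1+z}$.

Since also $w/(1+z)<1/(1+z)<u$, condition (9) holds for large $K$ with a fixed $\kappa>0$. Here $\beta\le2$, so Lemma 3 gives $\mathrm{err}(\sigma)\ge\theta w-o(1)=e'-o(1)$. By (12), $e'$ can be arbitrarily close to $e(c)$. ■

### B.2 The Upper Bound

Define $h(x)=E_i\big[\mathbf 1[x\in M_i]\,|G_i(x)\cap M_i|\big]\in[0,c]$. Define $h'$ in the same way with the condition $x\notin M_i$. Then
$$d(x)=E_i|G_i(x)\setminus M_i|+h(x)+h'(x).$$
The first term lies in $[1-2\eta,1]$, and $\int h'\le\bar\epsilon K\le c$.

Take $\omega=1+h$ and $K\ge4c$. Then $\xi\le4c$ and $\int|\omega-\omega_0|\le\int|\omega-d|\le3c$. Both weights are at least one, so $|\Phi_\omega-\Phi_{\omega_0}|\le\int|\omega-\omega_0|$. By Lemma 1, a consensus $\sigma$ maximizes $\Phi_\omega$ up to $\Delta=14c$. We form its pieces and groups for this weight, as in A.1.

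The next lemma says that, against any linear test, a single large cluster is the worst case.

**LEMMA 4.** *For every $\phi:\mathcal X\to\mathbb R$ there is a set $G\supseteq\{\phi\ge0\}$ with $\int\phi h\le\eta|G|\,\phi(G)$.*

*Proof.* Put $X_+=\{\phi\ge0\}$ and $P=\phi(X_+)$. If $P=0$, take $G=X_+$. Otherwise let $G$ maximize $|G|\phi(G)$ among supersets of $X_+$.

For any set $B$, put $p=\phi(B\cap X_+)$ and $q=-\phi(B\setminus X_+)$. Then $\phi(B)=p-q\le\frac pP(P-q)=\frac pP\phi(B\cup X_+)$. It follows that
$$|B|\phi(B)\le\frac{\phi(B\cap X_+)}P\,|G|\phi(G),$$
the case $\phi(B)\le0$ being trivial. Now $\int\phi h=E_i\sum_B|B|\phi(B)$, where $B$ runs over the intersections of $M_i$ with the clusters of $\pi_i$. Finally, $E_i\,\phi(M_i\cap X_+)\le\eta P$. ■

Call a group *good* if $\delta\le K^{-1/2}$. Since $b\le m(1+c)$, Lemma 2 gives $m\le(1+c)(1+8\delta)$. So good groups have bounded size, and by (4) the other groups contain only $O(\sqrt K)$ classes. All $o(1)$ terms below are uniform over ensembles and good groups.

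We now build a test function $\phi$ whose integral against $\omega$ is at least $-o(1)$ on each group. Write $\mu_B=\mathbf 1_B/|B|$.

**Good groups with $m=1$ and $u\le1-K^{-1/4}$.** Let $U_1$ be the selected piece and $W$ the rest of its class. Let $p$ and $q$ be the means of $\omega$ on $U_1$ and $W$. Comparison with the whole class gives $u/p\ge1/(up+(1-u)q)-\delta$. Clearing denominators,
$$(1-u)\big(uq-(1+u)p\big)\ge-\delta(1+c)^2.$$
So $\phi=u\mu_W-(1+u)\mu_{U_1}$ satisfies $\int\phi\omega\ge-o(1)$.

**Good groups with $m\ge2$.** Here $\lambda'\ge1/(1+c)-o(1)>0$. We first show that
$$\lambda'\le\min\{L_1,v(U_2)\}\le(3-2\sqrt2)(u_1+u_2)y_1.\tag{13}$$
The first inequality follows from (7) and $L_2\le v(U_2)$. For the second, scale so that $y_1=1$ and $u_1+u_2=1$. As $y_2$ grows in $(0,1]$, $v(U_2)=u_2y_2$ increases and $L_1$ decreases. At $y_2=u_1/(1+u_1)$ both equal $u_1(1-u_1)/(1+u_1)\le3-2\sqrt2$.

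Put $\bar u=(u+u_1)/2$. We claim that
$$\bar uy_1\ge(m+\bar u)\lambda'.\tag{14}$$
If $u_1=u$, then (8) gives $\bar uy_1=t_1\ge(m+1)\lambda'$. Otherwise $\bar u\le1/2$, and it suffices to show $2\bar uy_1\ge(2m+1)\lambda'$. For $m=2$ this follows from (13), as $3+2\sqrt2>5$. For $m\ge3$, we have $2\bar uy_1=t_1+v(U_1)\ge2m\lambda'+\lambda'$ by (8).

Let $W$ be the union of the vacant classes of the group. The mean of $\omega$ is at least $1/\lambda$ on $W$, and equals $1/y_1$ on $U_1$. By (14), the function
$$\phi=\bar u\mu_W-(m+\bar u)\mu_{U_1}\tag{15}$$
satisfies $\int\phi\omega\ge-o(1)$. The function chosen for $m=1$ also has this form, with $\bar u=u_1=u$.

**All other groups.** Put $\phi=0$.

Apply Lemma 4 to $\phi$. The complement of $G$ lies in the sets $U_1$ of the groups where (15) is used. Let $a_\Gamma$ be its mass in the group $\Gamma$, and put
$$a=\frac1K\sum_\Gamma a_\Gamma,\qquad z=\eta|G|=c(1-a),\qquad A=\frac1K\sum_\Gamma u.$$
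Then $a\le A\le1-\mathrm{err}(\sigma)$. Let $F_\Gamma=\int_\Gamma\phi\,(1+z\mathbf 1_G)$. By Lemma 4,
$$\sum_\Gamma F_\Gamma\ge\int\phi\omega\ge-o(K).\tag{16}$$

Consider a group where (15) is used, and hold $z$ fixed. Then $F_\Gamma$ is an affine function of $a_\Gamma\in[0,u_1]$. It equals $-m(1+z)$ at $0$ and $\bar uz-m$ at $u_1$. Checking these two endpoints gives
$$F_\Gamma\le a_\Gamma(z-1)-(1-u)\qquad\text{if }m=1,\tag{17}$$
$$F_\Gamma\le\tfrac z2(u+a_\Gamma)-m\qquad\text{for every }m.\tag{18}$$
A good group with $\phi=0$ has $m=1$, $u=1-o(1)$ and $F_\Gamma=a_\Gamma=0$. It satisfies (17) up to $o(1)$, and also (18) up to $o(1)$ if $z\ge2$. The groups that are not good affect the sums below by $o(K)$.

**Case $c\le9/2$.** Since $1/(1+c)\ge2/11>3-2\sqrt2$ and $(u_1+u_2)y_1\le1$, inequality (13) excludes good groups with $m\ge2$ for large $K$. Summing (17) and using (16) gives $1-A\le a(z-1)+o(1)$. Also $1-A\le1-a$. By (12), $\mathrm{err}(\sigma)\le e(c)+o(1)$.

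**Case $c>9/2$.** Put $a_0=1-e(c)$, so that $a_0<1/3$ and $ca_0(1-a_0)=1$. If $a\ge a_0$, then $A\ge a_0$ and we are done. Otherwise $z>3$. Summing (18) and using (16) gives
$$A\ge\frac2{c(1-a)}-a-o(1).$$
On $[0,a_0]$, the function $2/(c(1-a))-a$ has derivative at most $2a_0/(1-a_0)-1<0$, and it equals $a_0$ at $a_0$. Hence $A\ge a_0-o(1)$. ■

## C. PROOF OF THEOREM 3

Here we use plain sums and cardinalities.

**LEMMA 5.** *Let $S$ be any symmetric nonnegative matrix with positive row sums $d$. Suppose that $S(x,y)>\frac23\,d(x)d(y)/d(C)$ for every class $C$ and all $x,y\in C$. Then $\pi^*$ is the only maximizer of (1).*

*Proof.* Let $R(x,y)=d(x)d(y)/d(C)$ within each class $C$, and $R=0$ between classes. For some $\theta\in(2/3,1)$ we have $S=\theta R+(1-\theta)T$ with $T\ge0$. Both $R$ and $T$ have row sums $d$. Write $N_R$ and $N_T$ for their objectives (1).

Fix a $K$-partition $\sigma\ne\pi^*$. For a cell $Q=V\cap C$ with $V\in\sigma$, put $p=d(Q)/d(V)$ and $q=d(Q)/d(C)$. Summing over cells, we have $\sum q=K$ and
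$$\chi:=N_R(\pi^*)-N_R(\sigma)=K-\sum pq=\sum q(1-p)>0 .$$

In each $V$, choose a cell $Q$ with the largest $p$, and put $s=T(V,V)/d(V)\le1$. Then $T(Q,Q)\ge T(V,V)-2d(V\setminus Q)=d(V)(s-2+2p)$. Since $T(Q,Q)\ge0$, the same bound holds with $d(Q)$ in place of $d(V)$. Thus
$$s-\frac{T(Q,Q)}{d(C)}\le s(1-q)+2q(1-p)\le1+q(1-2p).$$
Sum this over $V$. The subtracted terms total at most $N_T(\pi^*)$. The cells not chosen have $p\le1/2$, so their terms $q(1-2p)$ may be added on the right. Hence $N_T(\sigma)-N_T(\pi^*)\le2\chi$, and $N(\pi^*)-N(\sigma)\ge(3\theta-2)\chi>0$. ■

*Proof of (i).* We have $\eta\le1/10$. On a class $C$ of size $n_j$, we have $S\ge1-\eta$ and
$$(1-\eta)n_j\le d\le(1-\eta)n_j+\eta n\le\tfrac{11}9(1-\eta)n_j.$$
So $d(x)d(y)/d(C)\le\frac{121}{81}(1-\eta)<\frac32S(x,y)$, and Lemma 5 applies. ■

*Proof of (ii).* Let $A$ be a class of size $a=n_{\min}$, and $B$ another class, of size $b\ge a$. Fix $x\in A$ and put $A'=A\setminus\{x\}$. Let all the remaining basic partitions be $\{A',\mathcal X\setminus A'\}$. Divide $S$ by $1-\eta$, and put
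$$t=\frac\eta{1-\eta},\qquad H=t(n-a)\ge4a,\qquad a'=a+t(a-1)\ge2.$$
The degree is $a'$ on $A'$, $a+t+H$ at $x$, and $b+t+H$ on $B$. We show that moving $x$ from $A$ to $B$ increases (1).

The term of $A$ is $1-H/d(A)$, where $d(A)\le aa'+H$. The term of $A'$ is $1-1/a'$. So this term gains at least
$$\frac4{a'+4}-\frac1{a'}\ge\frac1{3a'}.$$
The term of $B$ is $b(1+t)/(b+t+H)$. The term of $B\cup\{x\}$ is at least
$$\frac{b^2+1+t(b+1)^2}{(b+1)(b+t+H)}\ge\frac{b-1+t(b+1)}{b+t+H}.$$
So this term loses at most $(1-t)_+/(5a)\le1/(5a')$, where we used $a'\le(1+t)a$. The gain exceeds the loss. ■

## D. PROOF OF THEOREM 4

For a partition $\tau$, let $P_\tau$ be the orthogonal projection onto the vectors that are constant on its clusters. Then $\hat S=E_iP_{\pi_i}$, and its objective is $E_i\langle P_\sigma,P_{\pi_i}\rangle$, where
$$\langle P_\sigma,P_\tau\rangle=\sum_{V\in\sigma,\,G\in\tau}\frac{|V\cap G|^2}{|V||G|}.$$
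This expression is the same for masses and for cardinalities.

*Proof of (i).* All degrees are one, and $\hat S(x,y)>2/(3\,\#C)$ within each class $C$. So Lemma 5 applies.

For sharpness, take two classes $A$ and $B$ of sizes $a$ and $b$, an instance $x\in A$, and a set $B'\subset B$ of size $s$. Let a fraction $\eta>1/3$ of the basic partitions equal the partition $\tau$ into $B'\cup\{x\}$ and its complement, and let the others equal $\pi^*$. Put $\sigma=\{A\setminus\{x\},B\cup\{x\}\}$. As $a\to\infty$,
$$\langle P_{\pi^*}-P_\sigma,P_{\pi^*}\rangle\to\frac1{b+1},\qquad \langle P_\sigma-P_{\pi^*},P_\tau\rangle\to\frac{s+1}{b+1}-\frac{s^2}{(s+1)b}.$$
As $b\to\infty$, the ratio of the second limit to the first tends to $(2s+1)/(s+1)$. For large $s$ this exceeds $(1-\eta)/\eta$, and then $\sigma$ has a larger objective than $\pi^*$. ■

*Proof of (ii).* By the Cauchy–Schwarz inequality,
$$\langle P_{\pi^*},P_{\pi_i}\rangle\ge\sum_{G\in\pi_i}\frac{|G\setminus M_i|^2}{|G|}\ge K(1-\epsilon)^2.$$
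Since $\pi_i$ has at most $K$ clusters, $\|P_{\pi^*}-P_{\pi_i}\|_F^2\le4\epsilon K$. A maximizer $\sigma$ for $\hat S$ minimizes $E_i\|P_\sigma-P_{\pi_i}\|_F^2$ among $K$-partitions. Hence
$$\|P_\sigma-P_{\pi^*}\|_F^2\le2E_i\|P_\sigma-P_{\pi_i}\|_F^2+2E_i\|P_{\pi_i}-P_{\pi^*}\|_F^2\le16\epsilon K.$$
So $\sum_V\max_j|V\cap C_j|\ge\langle P_\sigma,P_{\pi^*}\rangle\ge K(1-8\epsilon)$, and (5) gives $\mathrm{err}(\sigma)\le16\epsilon$.

For the category utility, (3) shows that $\sum_VS(V,V)/|V|$ is within $2\epsilon K$ of $\langle P_\sigma,P_{\pi^*}\rangle$ for every $\sigma$. A maximizer therefore has $\langle P_\sigma,P_{\pi^*}\rangle\ge K(1-4\epsilon)$, and (5) gives $\mathrm{err}(\sigma)\le8\epsilon$. ■
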